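\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Posterior Contraction for\\ L\'evy Adaptive B-spline Regression in Besov Spaces}
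\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Oh, Park and Lee that the posterior of the L\'evy Adaptive B-spline (LABS) regression model contracts adaptively, at a nearly minimax rate, around any function in $B^s_{p,q}([0,1])$ with $s>(1/p-1/2)_+$, given splines of sufficient degree. The proof uses no tests, no covering numbers and no derivatives of B-splines with respect to their knots. A LABS function is a piecewise polynomial, so a union bound over at most $n^2$ chi-squared variables controls the likelihood for all coefficients, knots and variances at once. For the prior mass, we use B-splines whose knots cluster at the two ends of an interval, which are close to Bernstein polynomials. The same argument lowers the logarithmic factor in the rate from $(\log n)^2$ to $(\log n)^{2s/(2s+1)}$ and weakens the condition on the spline degree.
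\end{abstract}

\section{Introduction}

A regression function may be smooth on most of its domain and still have jumps or sharp peaks. Splines with random knots suit such functions, since the posterior can put knots where they are needed. The L\'evy Adaptive B-spline (LABS) model of \citet{park2023}, built on the kernel expansions of \citet{wolpert2011}, gives every B-spline in the expansion its own knots and allows several degrees to occur together.

Contraction rates for spline priors are usually derived from the testing theory of \citet{ghosal2000} and \citet{ghosal2007}. In this way \citet{belitser2014} treated random knots and \citet{shen2015} treated random series, both over H\"older classes. \citet{oh2026} proved that LABS attains the rate $n^{-s/(2s+1)}(\log n)^2$ over Besov classes, with random design and unknown variance. Theirs is the only proof of this result known to us. It builds a sieve that restricts the number of terms, the coefficients, the knot spacing and the variance. The entropy of the sieve is bounded through a Lipschitz estimate in the knots, obtained from divided differences as in \citet{belitser2014}. The same estimate is then combined with the adaptive B-spline approximation theorem and coefficient bounds of \citet{suzuki2019} to bound the prior mass.

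Another approach starts from the square root of the likelihood ratio, whose expectation is the Hellinger affinity. \citet{walker2001} used it to prove consistency of a tempered posterior, and passed to the ordinary posterior by bounding the remaining square root by its maximum. For tempered posteriors, prior mass alone yields a rate \citep{bhattacharya2019}; see \citet{nguyen2026} for a recent application to regression. For the ordinary posterior one must also control the maximal likelihood ratio. In general this calls for an entropy bound, but for piecewise polynomials it is a least-squares calculation, familiar from change-point analysis \citep{yao1988} and Gaussian model selection \citep{birge2001}. \citet{liu2017} work with such block structures under an empirical prior in a sequence model.

This paper combines these known ideas to simplify the analysis of LABS. Its contributions are the following.

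\begin{enumerate}
\item We replace the tests and the entropy calculation by the device of \citet{walker2001} and one chi-squared bound. Only the number of terms has to be restricted, so no prior tail estimates are needed for the coefficients or the variance.

\item We bound the prior mass without the Lipschitz estimate or the adaptive spline approximation theorem. Since the knots of different terms are independent, $k+1$ terms of degree $k$ can imitate any polynomial of degree $k$ cut off to an interval. It is therefore enough to approximate the true function by discontinuous polynomial pieces, which we do by thresholding.

\item We obtain the theorem of \citet{oh2026} for all $0<p,q\le\infty$, with a smaller logarithmic factor and a weaker condition on the degree. These improvements require no additional argument.
\end{enumerate}

Apart from elementary properties of B-splines, the one result we quote is the classical Whitney inequality on a uniform grid, stated in \eqref{eq:whitney}.

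Section~\ref{sec:prelim} fixes the notation and assumptions, and Section~\ref{sec:labs} recalls the prior. Section~\ref{sec:results} proves a contraction criterion and states the main theorem. Section~\ref{sec:concluding} comments on the scope of the method. The Appendix verifies the criterion for LABS.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the true distribution, on $s,p,q$ and on the fixed constants in the prior. Statements involving $n$ are meant for all large $n$. Put $a_+:=\max(a,0)$. The space $L^p$ refers to Lebesgue measure on $[0,1]$. We write $|\cdot|$ for the length of an interval or the size of a finite set, and $\|\cdot\|$ for the Euclidean norm. The partition of $[0,1)$ into half-open intervals of length $2^{-j}$ is denoted by $\calD_j$. The Kullback--Leibler divergence is $K$, and the Hellinger distance is given by $d_H^2(p_1,p_2):=\int(\sqrt{p_1}-\sqrt{p_2})^2$. We shall use
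\begin{equation}\label{eq:psi}
\psi(v):=v-1-\log v\le (v-1)^2,\qquad v\ge 1/2 .
\end{equation}

\subsection{Model Assumptions}
The observations $\bfD^{(n)}=(x_i,y_i)_{i=1}^n$ satisfy
\begin{equation}\label{eq:model}
y_i=f_0(x_i)+\sigma_0z_i,\qquad x_i\sim P_X,\qquad z_i\sim N(0,1),
\end{equation}
where all the $x_i$ and $z_i$ are independent, and both $f_0$ and $\sigma_0>0$ are unknown. Probability and expectation under \eqref{eq:model} are written $\bbP_0$ and $\bbE_0$. We make one assumption on the design.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{A1} $P_X$ has a bounded Lebesgue density on $[0,1]$.
\end{enumerate}
The function $f_0$ need not be bounded.

\subsection{Besov Space}
Let $s>0$, $0<p,q\le\infty$ and $r:=\lfloor s\rfloor+1$. The modulus of smoothness of $f\in L^p$ is
\[
w_{r,p}(f,t):=\sup_{0<h\le t}\|\Delta_h^rf\|_{L^p},\qquad
\Delta_h^rf(x):=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+ih),
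\]
with $\Delta_h^rf(x):=0$ when $x+rh>1$. The space $B^s_{p,q}([0,1])$ consists of those $f\in L^p$ for which $t^{-s}w_{r,p}(f,t)$ belongs to $L^q((0,\infty),dt/t)$. Because the modulus is nondecreasing in $t$, every such $f$ satisfies
\begin{equation}\label{eq:modulus}
w_{r,p}(f,t)\lesssim t^s,\qquad t>0.
\end{equation}

We use Whitney's inequality, summed over a uniform grid \citep[Sections 2 and 4]{devore1988}. For $0<p<\infty$, $f\in L^p$ and $j\ge0$, it gives a function $Q_j$ that is a polynomial of degree less than $r$ on each $I\in\calD_j$ and satisfies
\begin{equation}\label{eq:whitney}
\|f-Q_j\|_{L^p}\le C(r,p)\,w_{r,p}(f,2^{-j}).
\end{equation}

\section{L\'evy adaptive B-spline regression}
\label{sec:labs}

The B-spline of degree $k$ with knots $\bxi=(\xi_1<\dots<\xi_{k+2})$ is defined by $B_0(\cdot\,;\bxi):=\mathbf 1_{[\xi_1,\xi_2)}$ and
\begin{equation}\label{eq:recursion}
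B_k(x;\bxi):=\frac{x-\xi_1}{\xi_{k+1}-\xi_1}B_{k-1}(x;\bxi^L)
+\frac{\xi_{k+2}-x}{\xi_{k+2}-\xi_2}B_{k-1}(x;\bxi^R),
\end{equation}
where $\bxi^L$ omits the last knot and $\bxi^R$ omits the first. It takes values in $[0,1]$, vanishes outside $[\xi_1,\xi_{k+2})$, and is a polynomial of degree at most $k$ on each $[\xi_i,\xi_{i+1})$ \citep{deboor1978}.

Fix a set $S$ of degrees and a bounded interval $\calX\supseteq[0,1]$. Let $\calX^{k+2}(\delta)$ be the set of increasing vectors in $\calX^{k+2}$ whose consecutive entries differ by at least $\delta$. Under the LABS prior $\Pi=\Pi_n$,
\begin{equation}\label{eq:prior}
\begin{gathered}
f=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(\cdot\,;\bxi_{k,l}),\qquad
J_k\mid\mu_k\sim\mathrm{Poi}(\mu_k),\qquad \mu_k\sim\mathrm{Gam}(a_k,b_n),\\
\beta_{k,l}\sim N(0,\phi_n^2),\qquad
\bxi_{k,l}\sim U(\calX^{k+2}(\delta_n)),\qquad
\sigma^2\sim\text{Inv-Gam}(a_\sigma,b_\sigma).
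\end{gathered}
\end{equation}
Here $b_n$ is a rate parameter, and the draws are otherwise independent. We write $\theta=(f,\sigma)\in\Theta$, regarding the expansion of $f$ as part of the parameter, and let $J:=\sum_{k\in S}J_k$ be the number of terms.

\section{Results}
\label{sec:results}

\subsection{Posterior Contraction}
Let $p_\theta(x,y)$ be the $N(f(x),\sigma^2)$ density at $y$, and put $\theta_0=(f_0,\sigma_0)$. The posterior is
\[
\Pi(A\mid\bfD^{(n)})=\frac1{Z_n}\int_AL_n\,d\Pi,\qquad
L_n(\theta):=\prod_{i=1}^n\frac{p_\theta(x_i,y_i)}{p_{\theta_0}(x_i,y_i)},\qquad
Z_n:=\int L_n\,d\Pi .
\]
The loss is the root average squared Hellinger distance,
\[
d_{n,H}^2(\theta,\theta_0):=\frac1n\sum_{i=1}^nd_H^2(p_{\theta,i},p_{\theta_0,i}),
\]
where $p_{\theta,i}=p_\theta$ is the density of $(x_i,y_i)$ with respect to $P_X(dx)\,dy$. By independence,
\begin{equation}\label{eq:affinity}
\bbE_0\sqrt{L_n(\theta)}=\prod_{i=1}^n\Big(1-\tfrac12d_H^2(p_{\theta,i},p_{\theta_0,i})\Big)
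\le e^{-nd_{n,H}^2(\theta,\theta_0)/2}.
\end{equation}

The following criterion is a version, with rates, of the argument of \citet{walker2001}. The denominator is treated by Jensen's inequality, as in \citet[Lemma 8.1]{ghosal2000}.

\begin{lemma}\label{lem:criterion}
Let $\rho_n>0$ satisfy $u_n:=n\rho_n^2\to\infty$. Suppose there are a constant $C>0$, sets $\Theta_n\subset\Theta$ and events $\Omega_n$ with $\bbP_0(\Omega_n)\to1$ such that
\begin{align}
&\sup_{\theta\in\Theta_n}L_n(\theta)\le e^{Cu_n}\quad\text{on }\Omega_n,\label{eq:C1}\\
&\Pi(\Theta\setminus\Theta_n)=o(e^{-tu_n})\quad\text{for every }t>0,\label{eq:C2}\\
&\Pi\big(\theta:K(p_{\theta_0},p_\theta)\le C\rho_n^2\big)\ge e^{-Cu_n}.\label{eq:C3}
\end{align}
Then $\bbE_0\,\Pi\big(d_{n,H}(\theta,\theta_0)>M_n\rho_n\mid\bfD^{(n)}\big)\to0$ for every $M_n\to\infty$.
\end{lemma}

\begin{proof}
Let $\calK$ be the set in \eqref{eq:C3}. Since $Z_n\ge\int_\calK\min(L_n,1)\,d\Pi$, Jensen's inequality gives
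\[
(-\log Z_n)_+\le Cu_n+\int(-\log L_n(\theta))_+\,\Pi(d\theta\mid\calK).
\]
For $\theta\in\calK$ we have $\bbE_0(-\log L_n)_+=nK(p_{\theta_0},p_\theta)+\bbE_0(\log L_n)_+\le Cu_n+1$, because $(\log L_n)_+\le L_n$ and $\bbE_0L_n=1$. For fixed $t>0$, Markov's inequality therefore yields $\bbP_0(Z_n<e^{-tu_n})\le(2C+1)/t$.

Put $A_n:=\{\theta:d_{n,H}(\theta,\theta_0)>M_n\rho_n\}$. On $\Omega_n\cap\{Z_n\ge e^{-tu_n}\}$, condition \eqref{eq:C1} implies
\[
\Pi(A_n\mid\bfD^{(n)})\le e^{tu_n}\bigg(e^{Cu_n/2}\int_{A_n}\sqrt{L_n}\,d\Pi+\int_{\Theta\setminus\Theta_n}L_n\,d\Pi\bigg).
\]
By \eqref{eq:affinity} and \eqref{eq:C2}, the expectation of the right side is at most
\[
e^{tu_n}\big(e^{(C-M_n^2)u_n/2}+\Pi(\Theta\setminus\Theta_n)\big)\to0 .
\]
Hence $\limsup_n\bbE_0\Pi(A_n\mid\bfD^{(n)})\le(2C+1)/t$. Now let $t\to\infty$.
\end{proof}

\subsection{Posterior Contraction of LABS in Besov Spaces}
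We take the hyperparameters of \citet{oh2026}, except that degree zero is also allowed.
\begin{enumerate}[label=(P\arabic*),ref=P\arabic*]
\item\label{P1} $S$ is a finite set of nonnegative integers.
\item\label{P2} $a_\sigma,b_\sigma>0$ are fixed.
\item\label{P3} The $a_k>0$ are fixed, and $b_n=e^{C_b(\log n)^2}$ with $C_b>0$.
\item\label{P4} $\phi_n=e^{C_\phi(\log n)^2}$ with $C_\phi>0$.
\item\label{P5} $\delta_n=e^{-C_\delta(\log n)^2}$ with $C_\delta>0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under \eqref{A1} and the prior \eqref{eq:prior} under \eqref{P1}--\eqref{P5}. Let $f_0\in B^s_{p,q}([0,1])$ with $0<p,q\le\infty$ and $s>(1/p-1/2)_+$, and suppose that $s<k^\star+1$ for some $k^\star\in S$. Put
\[
\rho_n:=n^{-\frac s{2s+1}}(\log n)^{\frac{2s}{2s+1}}.
\]
Then, for every $M_n\to\infty$,
\[
\Pi\big(\theta:d_{n,H}(\theta,\theta_0)>M_n\rho_n\mid\bfD^{(n)}\big)\to0\quad\text{in $\bbP_0$-probability.}
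\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:likelihood}--\ref{prop:mass} in Appendix~\ref{app:proof} verify the three conditions of Lemma~\ref{lem:criterion}.
\end{proof}

\begin{remark}
Theorem 4.1 of \citet{oh2026} assumes $s<\min(k^\star,k^\star-1+1/p)$ and has the rate $n^{-s/(2s+1)}(\log n)^2\ge\rho_n$, so it is contained in Theorem~\ref{thm:main}. One may also define $d_{n,H}$ through the conditional densities $p_{\theta,i}=p_\theta(x_i,\cdot)$. Then \eqref{eq:affinity} holds given the design, so Lemma~\ref{lem:criterion} and Theorem~\ref{thm:main} hold for that distance too.
\end{remark}

The $L^2(P_X)$ corollary of \citet{oh2026} follows as well, and truncating the variance prior becomes optional.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, assume also that $|f_0|\le F$, and put $f^F:=\max(-F,\min(f,F))$. Then, for every $M_n\to\infty$,
\[
\Pi\big(\|f^F-f_0\|_{L^2(P_X)}+|\sigma-\sigma_0|>M_n\rho_n\mid\bfD^{(n)}\big)\to0\quad\text{in $\bbP_0$-probability.}
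\]
The same holds if the prior of $\sigma^2$ is truncated to a nondegenerate interval containing $\sigma_0^2$.
\end{corollary}

\begin{proof}
With $d:=d_H(p_\theta,p_{\theta_0})$, a Gaussian integral gives
\[
1-\frac{d^2}2=\bigg(1-\frac{(\sigma-\sigma_0)^2}{\sigma^2+\sigma_0^2}\bigg)^{1/2}
\int\exp\bigg(-\frac{(f-f_0)^2}{4(\sigma^2+\sigma_0^2)}\bigg)dP_X .
\]
Both factors are at most one, so both are at least $1-d^2/2$. Suppose $d\le1/3$. The first factor gives $(\sigma-\sigma_0)^2\le d^2(\sigma^2+\sigma_0^2)$, whence $\sigma\le2\sigma_0$ and $|\sigma-\sigma_0|\lesssim d$. Since $|f^F-f_0|\le\min(|f-f_0|,2F)$, the second then gives
\[
\|f^F-f_0\|_{L^2(P_X)}^2\lesssim\int\big(1-e^{-(f-f_0)^2/(20\sigma_0^2)}\big)\,dP_X\le d^2/2 .
\]
Now apply Theorem~\ref{thm:main}. Its proof uses the variance prior only through \eqref{eq:sigmamass}, which remains true after truncation.
\end{proof}

\section{Concluding Remarks}
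\label{sec:concluding}

The proof rests on two features of LABS. Its draws are piecewise polynomials with few pieces, which limits how well they can fit the noise. Its terms have separate knots, which allows polynomial pieces to be approximated one at a time. The minimum knot spacing, needed for the Lipschitz estimate of \citet{oh2026}, plays no part in bounding the likelihood, and the proof is unchanged if $\delta_n=0$. The argument does use the Gaussian likelihood and the ordering of a univariate design. We do not claim that the remaining logarithmic factor is sharp.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}

The first lemma is a standard thresholding argument of nonlinear approximation; compare \citet{devore1998}. The intervals in it may overlap.

\begin{lemma}\label{lem:threshold}
Let $f_0\in B^s_{p,q}([0,1])$ with $s>(1/p-1/2)_+$. There is $\kappa>0$ with the following property. For every real $N\ge1$ there are a family $\calI$ of dyadic intervals and functions $g_I$, each a polynomial of degree at most $\lfloor s\rfloor$ on $I$ and zero elsewhere, such that, uniformly in $N$ and $I\in\calI$,
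\[
\Big\|f_0-\sum_{I\in\calI}g_I\Big\|_{L^2}\lesssim N^{-s},\qquad
|\calI|\lesssim N,\qquad |I|\gtrsim N^{-\kappa},\qquad \|g_I\|_{L^2}\lesssim1 .
\]
\end{lemma}

\begin{proof}
Since $w_{r,2}\le w_{r,p}$ for $p>2$, we may assume $p\le2$. Put $\gamma:=s+1/2-1/p>0$. Take $Q_j$ from \eqref{eq:whitney} with $f=f_0$, let $Q_{-1}:=0$, and define $g_I:=(Q_j-Q_{j-1})\mathbf 1_I$ for $I\in\calD_j$. By \eqref{eq:modulus}, we have $f_0=\sum_{j\ge0}\sum_{I\in\calD_j}g_I$ in $L^p$ and $\|Q_j-Q_{j-1}\|_{L^p}\lesssim2^{-js}$. All quasi-norms on the polynomials of degree less than $r$ are equivalent, so rescaling gives $\|g_I\|_{L^2}\lesssim|I|^{1/2-1/p}\|g_I\|_{L^p}$. Thus
\begin{equation}\label{eq:level}
\sum_{I\in\calD_j}\|g_I\|_{L^2}^p\lesssim2^{-j\gamma p}.
\end{equation}

Let $\tau:=N^{-s-1/2}$ and $\calI:=\{I:\|g_I\|_{L^2}>\tau\}$. For $I\in\calI$, \eqref{eq:level} shows that $\tau<\|g_I\|_{L^2}\lesssim|I|^\gamma$. This proves the last two claims, with $\kappa=(s+1/2)/\gamma$. Since $\tau^{-p}=N^{1+\gamma p}$, \eqref{eq:level} also gives
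\[
W_j:=\sum_{I\in\calD_j}\min\big(1,\|g_I\|_{L^2}/\tau\big)^p\lesssim N\min\big\{2^j/N,\ (N/2^j)^{\gamma p}\big\}.
\]
This bound decays geometrically on both sides of $2^j=N$. Hence $|\calI|\le\sum_jW_j\lesssim N$ and $\sum_j\sqrt{W_j}\lesssim\sqrt N$. The discarded terms at level $j$ have disjoint supports and $p\le2$, so their sum has $L^2$ norm at most $\tau\sqrt{W_j}$. Summed over $j$, they therefore converge in $L^2$ to a function of norm $\lesssim\tau\sqrt N=N^{-s}$. This function equals their $L^p$ limit, which is $f_0-\sum_{I\in\calI}g_I$.
\end{proof}

Let $P_{k,i}(x):=\binom kix^i(1-x)^{k-i}$, $0\le i\le k$, be the Bernstein basis of the polynomials of degree at most $k$. For $I=[a,a+h)\subset[0,1]$, put $P^I_{k,i}(x):=P_{k,i}((x-a)/h)\mathbf 1_I(x)$. It is classical that these functions are the B-splines with all knots at the endpoints of $I$. We need an approximate form of this fact.

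\begin{lemma}\label{lem:bernstein}
Let $0\le i\le k$ and $0<\eta\le1/4$. Suppose that the last $i+1$ of the knots $\xi_1<\dots<\xi_{k+2}$ lie in $[a+h-\eta h,\,a+h]$ and the others lie in $[a,\,a+\eta h]$. Then
\[
\|B_k(\cdot\,;\bxi)-P^I_{k,i}\|_{L^2}\le C(k)\sqrt{\eta h}.
\]
\end{lemma}

\begin{proof}
By an affine change of variable, take $I=[0,1)$. Both functions vanish outside $I$ and have values in $[0,1]$, so the two end segments contribute at most $2\eta$ to the squared norm. It suffices to show that $B_k(x;\bxi)=P_{k,i}(x)+O(\eta)$ uniformly for $\eta<x<1-\eta$, with a constant depending only on $k$.

For $k=0$ both sides equal one. For $k\ge1$, compare \eqref{eq:recursion} with
\[
P_{k,i}(x)=xP_{k-1,i-1}(x)+(1-x)P_{k-1,i}(x),\qquad P_{k-1,-1}:=0,\quad P_{k-1,k}:=0 .
\]
If $i=0$, all knots of $\bxi^L$ lie in $[0,\eta]$, and the first term vanishes in both recursions. If $i\ge1$, then $\xi_1\le\eta$ and $\xi_{k+1}\ge1-\eta$. The first weight in \eqref{eq:recursion} is then $x+O(\eta)$, and $B_{k-1}(x;\bxi^L)=P_{k-1,i-1}(x)+O(\eta)$ by induction. Likewise, the second term vanishes in both recursions if $i=k$. If $i<k$, the second weight is $1-x+O(\eta)$ and $B_{k-1}(x;\bxi^R)=P_{k-1,i}(x)+O(\eta)$.
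\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We work under the hypotheses of the theorem and set
\[
N_n:=\big(n/(\log n)^2\big)^{1/(2s+1)},\qquad \Theta_n:=\{\theta:J\le N_n\log n\}.
\]
Then $\rho_n=N_n^{-s}$ and $u_n=n\rho_n^2=N_n(\log n)^2$. In particular, $u_n\to\infty$ and $u_n/n\to0$. We also write $\lambda:=\sigma_0^2/\sigma^2$.

\begin{proposition}\label{prop:likelihood}
The likelihood bound \eqref{eq:C1} holds on events $\Omega_n$ with $\bbP_0(\Omega_n)\to1$.
\end{proposition}

\begin{proof}
Condition on the design and relabel the observations so that $x_1\le\dots\le x_n$. The vector $\bfz=(z_i)$ remains standard normal. Put
\[
D:=\max S+2,\qquad T:=12(DN_n\log n+1)\log n\asymp u_n .
\]
Call a set $G$ of consecutive indices a block. Let $V_G\subset\bbR^G$ be spanned by $(f_0(x_i))_{i\in G}$ and the vectors $(x_i^j)_{i\in G}$, $0\le j\le\max S$. Let $Y_G$ be the squared norm of the projection of $(z_i)_{i\in G}$ onto $V_G$. It is chi-squared with at most $D$ degrees of freedom, so $e^{Y_G/4}$ has mean at most $2^{D/2}$. There are at most $n^2$ blocks. By the inequalities of Markov and Chebyshev, the event
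\[
\Omega_n:=\Big\{\max_GY_G\le12\log n,\quad \big|\|\bfz\|^2-n\big|\le\sqrt{nT}\Big\}
\]
fails with probability at most $2^{D/2}/n+2/T\to0$, whatever the design.

Assume that $\Omega_n$ occurs, and let $\theta\in\Theta_n$. The function $f$ has at most $DN_n\log n$ knots. They divide the indices into at most $DN_n\log n+1$ blocks, on each of which $f$ agrees with a polynomial of degree at most $\max S$. On such a block, the vector $((y_i-f(x_i))/\sigma_0)_{i\in G}$ differs from $(z_i)_{i\in G}$ by an element of $V_G$. Its squared norm is therefore at least $\sum_{i\in G}z_i^2-Y_G$. Adding over the blocks,
\[
\sigma_0^{-2}\sum_{i=1}^n(y_i-f(x_i))^2\ge\|\bfz\|^2-T=:nv .
\]
For large $n$ we have $|v-1|\le2\sqrt{T/n}\le1/2$. Using $\log\lambda-\lambda v\le-1-\log v$ and then \eqref{eq:psi}, we obtain
\begin{align*}
2\log L_n(\theta)&=n\log\lambda-\lambda\sigma_0^{-2}\sum_{i=1}^n(y_i-f(x_i))^2+\|\bfz\|^2\\
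&\le n(\log\lambda-\lambda v+v)+T\le n\psi(v)+T\le5T.\qedhere
\end{align*}
\end{proof}

The next estimate is the moment bound that \citet{oh2026} use for the number of terms.

\begin{proposition}\label{prop:tail}
The tail bound \eqref{eq:C2} holds.
\end{proposition}

\begin{proof}
Under the prior, $\bbE\,b_n^{J_k}=\bbE\,e^{(b_n-1)\mu_k}=b_n^{a_k}$. Markov's inequality gives
\[
\Pi(J>N_n\log n)\le b_n^{\sum_ka_k-N_n\log n}=e^{-(C_b+o(1))u_n\log n}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mass}
The prior mass bound \eqref{eq:C3} holds.
\end{proposition}

\begin{proof}
Put $k:=k^\star\ge\lfloor s\rfloor$ and $\eta:=n^{-4}$. Apply Lemma~\ref{lem:threshold} with $N=N_n\le n$, and expand $g_I=\sum_{i=0}^k\alpha_{I,i}P^I_{k,i}$ for $I\in\calI$. By equivalence of norms and rescaling,
\[
|\alpha_{I,i}|\lesssim|I|^{-1/2}\|g_I\|_{L^2}\lesssim|I|^{-1/2}\lesssim n^{\kappa/2}.
\]
There are $m:=(k+1)|\calI|\lesssim N_n$ pairs $(I,i)$, which we list in a fixed order. Let $E$ be the prior event that $J=J_k=m$ and that, for each pair $(I,i)$, the corresponding term $\beta B_k(\cdot\,;\bxi)$ of $f$ has $|\beta-\alpha_{I,i}|\le\eta$ and knots as in Lemma~\ref{lem:bernstein}. On $E$, each term satisfies
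\[
\|\beta B_k(\cdot\,;\bxi)-\alpha_{I,i}P^I_{k,i}\|_{L^2}\lesssim\eta+|\alpha_{I,i}|\sqrt{\eta|I|}\lesssim n^{-2},
\]
and so $\|f-f_0\|_{L^2}\lesssim mn^{-2}+N_n^{-s}\lesssim\rho_n$.

To bound $\Pi(E)$, we treat the counts, coefficients and knots in turn. The count $J_k$ is negative binomial, and $b_n\ge1$, so
\[
\Pi(J_k=m)=\Big(\frac{b_n}{1+b_n}\Big)^{a_k}\prod_{l=1}^m\frac{a_k+l-1}{l(1+b_n)}
\ge2^{-a_k}\Big(\frac{\min(a_k,1)}{2b_n}\Big)^m .
\]
Similarly, each other count $J_{k'}$ vanishes with probability at least $2^{-a_{k'}}$. Since $|\alpha_{I,i}|+\eta\le\phi_n$ for large $n$, each coefficient meets its requirement with probability $\gtrsim\eta/\phi_n$. For the knots, cut each of the two end segments of $I$ into $2k+2$ cells of length $\ell:=\eta|I|/(2k+2)\gtrsim n^{-4-\kappa}$. Each segment must receive at most $k+1$ knots, so we can assign them in order to alternate cells. As $\ell\ge\delta_n$ for large $n$, the resulting box lies in $\calX^{k+2}(\delta_n)$ and has probability at least $(\ell/|\calX|)^{k+2}$. Multiplying these bounds,
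\[
-\log\Pi(E)\lesssim1+m(\log b_n+\log\phi_n+\log n)\lesssim N_n(\log n)^2=u_n .
\]

Finally, $\lambda$ is independent of $f$ and has a gamma density, so
\begin{equation}\label{eq:sigmamass}
\Pi(|\lambda-1|\le1/n)\gtrsim1/n .
\end{equation}
The event $E\cap\{|\lambda-1|\le1/n\}$ thus has prior probability at least $e^{-Cu_n}$ for some $C$. On this event, \eqref{A1} and \eqref{eq:psi} give
\[
K(p_{\theta_0},p_\theta)=\frac{\lambda}{2\sigma_0^2}\|f-f_0\|_{L^2(P_X)}^2+\frac{\psi(\lambda)}2\lesssim\rho_n^2 .\qedhere
\]
\end{proof}

\end{document}
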